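# Variance Collapse in Semi-Amortized Bayesian Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-amortized Bayesian inference fits hierarchical models by alternating neural draws of the group parameters with exact updates of the population parameters. Large network errors at rarely visited states are known to distort the resulting chain. We show that the sampler can also fail when the network is accurate at every state. If the network understates the conditional variance by a small fraction $\delta$, the error compounds across sweeps and pulls the population standard deviation to zero. We determine the critical number of groups $N$, including its leading constant. Under a half-normal hyperprior, the chain has no stationary distribution beyond $N\sim1/\delta$. Under log-normal and inverse-gamma hyperpriors, a stationary distribution exists but concentrates near zero once $N$ reaches order $\delta^{-2}$, or $\log N$ reaches order $\delta^{-1}$, respectively. In a Gaussian model, a per-group KL error $\kappa$ can rapidly erase a population standard deviation of order $\kappa^{1/8}$, and this exponent is sharp. Finally, we give a modified update that restores stability without retraining or likelihood evaluation.

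## 1 INTRODUCTION

Hierarchical models describe variation between groups through a population distribution, whose spread is often a quantity of scientific interest. When group likelihoods are unavailable, semi-amortized Bayesian inference (SABI; Stevenson et al., 2026) trains one estimator of a group's conditional posterior and reuses it for all $N$ groups. Its draws are made in prior-standardized coordinates, are never rejected, and alternate with conventional updates of the population parameters.

However, uncorrected updates need not preserve the posterior. Stevenson et al. bound the error after finitely many sweeps and construct a four-state model with a badly wrong stationary distribution. Their estimator fails at a conditioning value that the posterior rarely visits, which suggests that adequate training coverage would remove the problem. We ask whether it does. *If the estimator is accurate for every dataset and every conditioning value, does SABI have a stationary distribution, and does that distribution find the population variance?*

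Both answers can be negative in the simplest Gaussian hierarchy. When the population standard deviation $\tau$ is small, each group's posterior is close to its prior, and a sweep multiplies $\tau$ by a random factor. With exact updates and a half-normal hyperprior, the mean logarithm of this factor is only about $1/(2N)$. An estimator whose variance is too small by a fraction $\delta$ subtracts about $\delta/2$, however many groups there are. More data therefore make the sampler less stable.

We first characterize the existence of a stationary distribution through a Lyapunov exponent. Our main result then gives a sharp threshold for collapse, covering the standard hyperpriors and non-Gaussian likelihoods and estimators. We also identify when collapse is fast and show how to restore stability.

## 2 SEMI-AMORTIZED INFERENCE FOR A VARIANCE COMPONENT

### 2.1 Model and Updates

Consider $N\ge2$ conditionally independent groups with
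$$
\theta_i\mid\mu,\tau\sim\mathcal N(\mu,\tau^2),\qquad y_i\mid\theta_i\sim p(y_i\mid\theta_i).
$$
The priors of $\mu$ and $\tau$ are independent. The mean is either known or has a density bounded above and away from zero on a compact interval. The scale is bounded above, and we choose units so that $0<\tau\le1$.

Let $p_i(\cdot\mid\mu,\tau)$ be the exact conditional posterior of $z_i=(\theta_i-\mu)/\tau$, and let $q_i(\cdot\mid\mu,\tau)$ be its learned approximation. Both depend on $y_i$. A sweep has three steps:

1. Draw $z_i\sim q_i(\cdot\mid\mu,\tau)$ independently and set $\theta_i=\mu+\tau z_i$.
2. Draw $\tau'\sim p(\tau\mid\theta,\mu)$.
3. If the mean is unknown, draw $\mu'\sim p(\mu\mid\theta,\tau')$.

We write $\widetilde P$ for the resulting kernel on $(\mu,\tau)$ and $\widetilde\Pi$ for its stationary distribution, if one exists. Their exact counterparts are $P$ and the posterior $\Pi$. Throughout, we assume
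$$
\sup_{i,\mu,\tau}\mathbb E_{q_i}\big[z^2+|z|^{-1/4}\big]<\infty. \tag{1}
$$

Our running example has $y_i\mid\theta_i\sim\mathcal N(\theta_i,\sigma^2)$. The *$\delta$-deficient estimator* is Gaussian, with the exact conditional mean and $1-\delta$ times the exact conditional variance. For every observation and conditioning value, its error is
$$
\operatorname{KL}(p_i\,\|\,q_i)=\tfrac12\Big\{\frac{\delta}{1-\delta}+\log(1-\delta)\Big\}=\frac{\delta^2}{4}+O(\delta^3). \tag{2}
$$

### 2.2 Hyperpriors

We call $x=-\log\tau$ the *depth* and write its prior density as $e^{-V(x)}$ on $[0,\infty)$. We assume that $V$ is convex and twice continuously differentiable, with $V''\le C_V(1+|V'|)$ for some constant $C_V$. Define
$$
a=\lim_{x\to\infty}V'(x)\in(0,\infty],\qquad V^*(k)=\sup_{x\ge0}\{kx-V(x)\}.
$$
When $a$ is finite, we take $N>a$. After truncation to $(0,1]$, this class contains the uniform, exponential, half-normal and half-Cauchy priors, all with $a=1$. It also contains the log-normal prior and the inverse-gamma prior on $\tau^2$, both with $a=\infty$.

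## 3 STABILITY OF THE SAMPLER

We first fix $N$ and ask whether a stationary distribution exists. We then locate that distribution for large $N$, examine the speed of collapse, and modify the update. All proofs are in Appendix A.

### 3.1 Existence of a Stationary Distribution

We say that the estimator *has a boundary law* if $q_i(\cdot\mid\mu_n,\tau_n)$ converges in total variation to some $q_i(\cdot\mid\mu,0)$ whenever $(\mu_n,\tau_n)\to(\mu,0)$. This holds, for example, for a network that is continuous in its inputs and whose scale input is clipped to the training range. For $a<\infty$, define
$$
\gamma(\mu)=\tfrac12\,\mathbb E\log\frac{z_1^2+\dots+z_N^2}{\chi^2_{N-a}},\qquad z_i\sim q_i(\cdot\mid\mu,0),
$$
with all variables independent.

**Proposition 1 (Existence).** *If $a=\infty$, the sampler is uniformly ergodic. Suppose instead that $a<\infty$ and the estimator has a boundary law. Then $\gamma$ is continuous, and the following hold.*

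*(a) If $\gamma(\mu)>0$ for every $\mu$, the sampler is geometrically ergodic.*

*(b) If $\gamma(\mu)<0$ for some $\mu$, then $\tau^{(t)}\to0$ almost surely from every initial state, and there is no stationary distribution.*

Thus, one unfavorable value of the population mean is enough, whatever the observation model. For the $\delta$-deficient estimator,
$$
2\gamma=\log(1-\delta)+\psi\Big(\frac N2\Big)-\psi\Big(\frac{N-a}2\Big)=\log(1-\delta)+\frac aN+O(N^{-2}), \tag{3}
$$
where $\psi$ is the digamma function. Stationarity is lost at $\delta\sim a/N$. By (2), the conditional KL error at this point, summed over all groups and maximized over all states, is only $(a^2+o(1))/(4N)$.

### 3.2 The Collapse Threshold

A hyperprior with $a=\infty$ guarantees a stationary distribution, but that distribution may still lie near zero. To locate it, we fix $\mu=0$ and let $N$ grow. We assume that the log-likelihoods $\ell_i(\theta)=\log p(y_i\mid\theta)$, which may also depend on $N$, are twice continuously differentiable with
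$$
|\ell_i''(\theta)|\le B,\qquad \ell_i(\theta)-\ell_i(0)\le B|\theta|. \tag{4}
$$
Examples include logistic models with a bounded number of trials, Student-$t$ errors, and Gaussian errors with bounded observations. We also assume that, for each $\tau\in[0,1]$,
$$
L_N(\tau):=\frac1N\sum_{i=1}^N\log\frac{p(y_i\mid\tau)}{p(y_i\mid\tau=0)}\longrightarrow L(\tau), \tag{5}
$$
where $L'>0$ on $(0,\tau_0)$ and $L'<0$ on $(\tau_0,1]$ for some $0<\tau_0<1$. The exact posterior then concentrates at $\tau_0$. The number $\Delta=L(\tau_0)>0$ is the evidence per group against complete pooling.

We call an estimator *$\varepsilon$-accurate* if
$$
\mathbb E_{p_i}\big[(q_i/p_i)^r\big]\le1+\varepsilon\qquad\text{for all } i,\ \tau \text{ and } |r|\le1/\varepsilon .
$$
This controls Rényi divergences in both directions at every conditioning value. Only one feature of the remaining error matters, namely the *deficit*
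$$
d(\tau)=1-\frac1N\sum_{i=1}^N\mathbb E_{q_i}[z^2].
$$
Exact updates have $d(\tau)=O(\tau^2)$.

**Proposition 2 (Collapse threshold).** *Assume (4) and (5), and fix $K,\eta>0$. There are $\varepsilon,c>0$ and $N_0$ such that the following hold for every $N\ge N_0$, every $\varepsilon$-accurate estimator and every $\delta\in[0,\varepsilon]$.*

*(a) Suppose $d(\tau)\ge\delta-K\tau^2$ for all $\tau$ and*
$$
V^*\big((1-\eta)N\delta\big)\ge(\Delta+\eta)N.
$$
*If $a<\infty$, then $\tau^{(t)}\to0$ almost surely. If $a=\infty$, then $\widetilde\Pi(\tau\ge\eta)\le e^{-cN}$.*

*(b) Suppose $d(\tau)\le\delta+K\tau^2$ for all $\tau$ and*
$$
V^*\big((1+\eta)N\delta\big)\le(\Delta-\eta)N.
$$
*Then there is a unique stationary distribution, and $\widetilde\Pi(|\tau-\tau_0|>\eta)\le e^{-cN}$.*

The transition therefore occurs at
$$
V^*(N\delta)=N\Delta .
$$
Informally, the sampler behaves near zero as if the hyperprior had been multiplied by $\tau^{-N\delta}$. Collapse occurs when the mass gained in this way outweighs the evidence in the data. Table 1 solves the threshold equation for the usual hyperpriors.

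**Table 1.** Critical number of groups as $\delta\to0$.

| Hyperprior | $V^*(k)$ for large $k$ | Threshold |
|---|---|---|
| Density of order $\tau^{a-1}$ near zero | $\infty$ for $k>a$ | $N\sim a/\delta$ |
| Log-normal with log-scale variance $s^2$ | $\sim s^2k^2/2$ | $N\sim2\Delta/(s^2\delta^2)$ |
| Inverse-gamma on $\tau^2$ | $\sim(k/2)\log k$ | $\log N\sim2\Delta/\delta$ |

Every hyperprior in our class has $V^*(k)/k\to\infty$. Hence *any fixed, sufficiently accurate estimator with a positive deficit near zero collapses once it is reused for enough groups*. In contrast, part (b) with $\delta=0$ shows that overdispersion causes no collapse.

The proposition also covers the running example with unbounded data, provided $N^{-1}\sum_i y_i^2\to\sigma^2+\tau_0^2$. Its scale chain depends on the observations only through $\sum_i y_i^2$, so each $y_i$ may be replaced by their root mean square.

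### 3.3 Speed of Collapse

In the regime of Proposition 2, a chain started near $\tau_0$ needs exponentially many sweeps to reach small scales (Appendix A.4). When the variance component is moderately small, this barrier can disappear. Consider the running example with $\mu=0$, and put
$$
\nu=\frac1{N\sigma^2}\sum_{i=1}^Ny_i^2,\qquad \rho=\max_{0\le\omega\le1}(1-\omega)(\omega\nu+1-\delta).
$$

**Proposition 3 (Eighth-root law).**

*(a) Let $a<\infty$, $N>a+2$ and $0<\delta<1$. From every initial state, the $\delta$-deficient estimator gives*
$$
\mathbb E\big[(\tau^{(t)})^2\big]\le\Big(\frac{\rho N}{N-a-2}\Big)^t(\tau^{(0)})^2 .
$$
*Moreover, $\rho<1$ if and only if $\nu<(1+\sqrt\delta)^2$.*

*(b) Let the data be generated with scale $\tau_0\in(0,1]$, and let $\kappa>0$. There is a constant $C_\sigma$, depending only on $\sigma$, such that the following holds if $\tau_0\ge C_\sigma\kappa^{1/8}$. Almost surely, for all large $N$, every estimator with $\sup_{i,\tau}\operatorname{KL}(p_i\,\|\,q_i)\le\kappa$ satisfies*
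$$
\sup_{\tau\ge\tau_0/2}\widetilde P\big(\tau,(0,\tau_0/2)\big)\le e^{-cN},
$$
*where $c>0$ depends on neither $N$ nor the estimator.*

For data generated with scale $\tau_0$, we have $\nu\to1+\tau_0^2/\sigma^2$. For large $N$, part (a) therefore gives geometric collapse whenever $\tau_0^2<\sigma^2(2\sqrt\delta+\delta)$. In terms of the KL error (2), this boundary is $\tau_0\sim2^{3/4}\sigma\kappa^{1/8}$. Part (b) shows that no estimator can do worse by more than a constant factor. Halving the scale at risk requires a roughly 256-fold reduction in KL error.

### 3.4 A Bridged Update

The instability arises because the network's relative error persists as $\tau\to0$. We remove it by choosing a floor $\tau_*\in(0,1]$ below which the network is never queried. For $\tau<\tau_*$, put $\alpha=\tau/\tau_*$ and use
$$
z_i=\alpha z_i^*+\sqrt{1-\alpha^2}\,z_i^0,\qquad z_i^*\sim q_i(\cdot\mid\mu,\tau_*),\quad z_i^0\sim\mathcal N(0,1), \tag{6}
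$$
with independent draws. Equivalently, we evaluate at time $\tau^2$ a Brownian bridge that starts at $\mu$ and reaches the network's draw of $\theta_i$ at time $\tau_*^2$. Updates above the floor are unchanged.

**Proposition 4 (Stability of the bridged sampler).**

*(a) For every estimator satisfying (1) and every floor, the bridged sampler is geometrically ergodic.*

*(b) Assume (4) and (5), and fix $\eta>0$. There are $\varepsilon,c>0$ and $N_0$ such that every $\varepsilon$-accurate estimator, bridged at $\tau_*=\varepsilon^{1/4}$, satisfies $\widetilde\Pi(|\tau-\tau_0|>\eta)\le e^{-cN}$ for all $N\ge N_0$.*

The required accuracy no longer depends on $N$, so all three thresholds in Table 1 disappear.

## 4 RELATED WORK

**Likelihood-free approximate Gibbs.** Rodrigues et al. (2020) replace full conditionals by fitted regressions. Clarté et al. (2021) analyze ABC-Gibbs under uniform total variation conditions on the conditionals. Such conditions are unavailable near zero variance, where conditionals at very different scales are nearly singular. The closest work is Stevenson et al. (2026). Their counterexample has a small posterior-averaged error and a wrong stationary distribution. Proposition 1 needs only a uniformly small error in a standard model, and leaves no stationary distribution.

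**Perturbed Markov chains.** Roberts et al. (1998) showed that small perturbations can make a geometrically ergodic chain transient. Rudolf and Schweizer (2018) bound perturbation error under a drift condition for the perturbed kernel. For finite spin systems with strong spatial mixing, Lin et al. (2026) bound the stationary KL error of random-scan samplers by a constant times the sum of worst-case conditional errors. Equation (3) rules out such a guarantee for the sampler studied here. To our knowledge, the thresholds in Table 1 and the eighth-root law are new.

**Exact samplers for variance components.** Slow movement near zero variance is well documented (Gelman et al., 2008). Hobert and Casella (1996) show that improper posteriors yield Gibbs chains that are not positive recurrent, and Román and Hobert (2012) give conditions for geometric ergodicity. Papaspiliopoulos and Roberts (2008) observe that hierarchical Gibbs samplers resemble random autoregressions in their tails. Proposition 1 combines that viewpoint with the classical Lyapunov exponent criterion for random recursions (Kesten, 1973). The comparison of exit times behind Proposition 2 follows the approach of Freidlin and Wentzell (2012).

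**Error accumulation under reuse.** Jiang et al. (2025) and Wakayama and Banerjee (2026) study how errors in learned scores or group likelihoods accumulate near the true parameter. Collapse is instead governed by the boundary of the parameter space. The multiplicative recursion there resembles the one behind Gaussian model collapse (Shumailov et al., 2024), although SABI conditions on the real data at every sweep. The kernel in (6) is the Ornstein–Uhlenbeck step familiar from function-space MCMC (Cotter et al., 2013).

## 5 EXAMPLES

Both examples evaluate the formulas above for the Gaussian model with a half-normal hyperprior. They involve no simulation.

### 5.1 A One Percent Error in the Standard Deviation

Take $N=5000$ and $\nu=1.25$. The maximum likelihood estimate of $\tau$ is $0.5\sigma$, with standard error $0.025\sigma$. Let $\delta=0.02$, so that the learned standard deviation is about 1% too small and the KL error is about $10^{-4}$ per group. The contraction factor in Proposition 3(a) is below $0.9952$. After 2,000 sweeps, the root mean square of $\tau$ is less than 1% of its initial value, although the estimate lies twenty standard errors from zero.

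### 5.2 Error from Finite Training

Suppose the estimator is exact except for one variance multiplier, fitted by minimizing the negative log-likelihood on $n_{\rm sim}$ simulations. The fitted multiplier has distribution $\chi^2_{n_{\rm sim}}/n_{\rm sim}$. If $N,n_{\rm sim}\to\infty$ with $n_{\rm sim}/N^2\to\beta$, then (3) and the central limit theorem give
$$
\Pr(\text{no stationary distribution})\longrightarrow\Phi\big(-\sqrt{\beta/2}\big).
$$
Even this one-parameter estimator needs $n_{\rm sim}\gg N^2$ to be reliably stable. For 5,015 groups and 26.2 million simulations, the sizes of the conflict-task analysis of Stevenson et al., the limiting formula gives about $0.24$. That analysis used log-normal hyperpriors, and we do not claim that it was affected.

## 6 DISCUSSION

We showed that uniform conditional accuracy does not make SABI stable under reuse. Stability depends on the estimator's deficit near zero variance, the hyperprior, and the evidence against pooling. The deficit can be estimated from network draws on the observed data, without a likelihood or reference sampler. The bridged update removes the instability for one extra Gaussian draw per group.

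**Limitations.** We treat one scalar variance component, and only Propositions 1 and 4(a) allow an unknown mean. Proposition 2 assumes a unimodal limiting likelihood and does not resolve the critical window. Our positive results locate the stationary distribution but do not establish accuracy on the $N^{-1/2}$ scale of posterior uncertainty. Bridging changes even exact updates below the floor, so the floor should lie below the scales of interest. We do not claim that bridging improves the eighth-root resolution limit.

**Future Directions.** Covariance matrices can also degenerate through correlations approaching $\pm1$, and an analogue of Proposition 1 would have to account for the other coordinates that keep moving. Another direction is to build the correct small-scale expansion into the network, so that its deficit is $O(\tau^2)$ by construction.

## A PROOFS AND SUPPLEMENTARY DERIVATIONS

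Primes on state variables denote their values after one sweep. The positive constants $c$ and $C$ may change from line to line. We write $t_G$ for the first time $t\ge1$ at which the chain is in $G$. We call $G$ *small* if the transition distributions from all its points dominate a common measure with an everywhere positive density.

We use the following standard facts (Meyn and Tweedie, 2009, Theorems 10.0.1, 15.0.1 and 16.0.2).

- If the whole space is small, the chain is uniformly ergodic.
- If $\widetilde PW\le\beta W+C\mathbf 1_G$ with $W\ge1$, $\beta<1$ and $G$ small, the chain is geometrically ergodic.
- If $G$ is small and $\mathbb E_xt_G$ is finite everywhere and bounded on $G$, there is a unique stationary distribution, and
$$
\widetilde\Pi(E)=\int_G\widetilde\Pi(dx)\,\mathbb E_x\sum_{t=0}^{t_G-1}\mathbf 1\{x^{(t)}\in E\}. \tag{7}
$$

We also use Kac's inequality $\int_G\widetilde\Pi(dx)\,\mathbb E_xt_G\le1$, which holds for every stationary chain and every set $G$.

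### A.1 The scale update

Put $R=N^{-1}\sum_iz_i^2$, $w=x-\frac12\log R$ and $\xi=x'-x$. Given $w$, the new depth has density proportional to
$$
\exp\Big\{-V(x')+Nx'-\frac N2e^{2(x'-w)}\Big\}\mathbf 1\{x'\ge0\}. \tag{8}
$$
If $V$ were linear with slope $b<N$ on the whole line, this would be the law of $w+U_b$, where $U_b=\frac12\log(\chi^2_{N-b}/N)$. Let $b_0=|V'(0)|$, and let $\preceq$ denote stochastic order.

**Lemma 1.** *The following hold, with (i)–(iii) conditional on $w$.*

*(i) The law of $x'$ is stochastically increasing in $w$.*

*(ii) If $V'\le b$ on $[0,X]$, then $x'$ dominates $w+U_b$ conditioned to be at most $X$. If $V'\ge b$ on $[X,\infty)$, then $x'$ is dominated by $w+U_b$ conditioned to be at least $X$.*

*(iii) We have $e^{2\xi}\preceq1+\chi^2_{N+b_0}/(NR)$. If $a<\infty$, then also $e^{2\xi}\succeq\chi^2_{N-a}/(NR)$.*

*(iv) Every set of bounded depth is small. If $a=\infty$, the whole space is small.*

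*Proof.* In (i) and (ii), the relevant ratios of densities are monotone in $x'$. The lower bound in (iii) is the first comparison in (ii) with $X=\infty$. The second comparison, with $X=0$ and $b=-b_0$, bounds $NRe^{2\xi}$ by a $\chi^2_{N+b_0}$ variable conditioned to exceed $NR\tau^2\le NR$. This distribution has a nondecreasing hazard rate, so the conditioned variable is dominated by $NR+\chi^2_{N+b_0}$.

For (iv), condition (1) places $R$ in a fixed compact subset of $(0,\infty)$ with probability at least $1/2$. At bounded depth, this confines $w$ and the group average $\bar\theta$ to compact sets. The joint density of $(x',\mu')$ then has a positive lower envelope. If $a=\infty$, the density (8) remains integrable at $w=+\infty$, so no bound on the depth is needed. ∎

By convexity, $\log^+(1/R)\le N^{-1}\sum_i\log^+(1/z_i^2)$. Condition (1) and Lemma 1(iii) therefore give
$$
\mathbb E|\log R|^r+\mathbb E(\xi^+)^r\le C_r\qquad(r\ge1), \tag{9}
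$$
uniformly over states. Here $C_r$ depends only on $r$, $b_0$ and the bound in (1).

### A.2 Proof of Proposition 1

The case $a=\infty$ follows from Lemma 1(iv). Let $a<\infty$. By (1) and Lemma 1(iii), $\mathbb Ee^{s_0|\xi|}$ is bounded over all states for some $s_0>0$. Hence, uniformly over states,
$$
\mathbb E(\tau'/\tau)^s=1-s\,\mathbb E\xi+O(s^2)\qquad(s\to0). \tag{10}
$$
The law of $u=x'-w$ is that of $U_0$ reweighted by $e^{V(w)-V(w+u)}\mathbf 1\{u\ge-w\}$. As $w\to\infty$, this weight tends to $e^{-au}$ and is bounded by $e^{-au}+e^{b_0u}$. Thus $u$ converges in distribution to $U_a$. The boundary law and uniform integrability give $\mathbb E\xi\to-\gamma(\mu)$ along every sequence of states tending to $(\mu,0)$. It follows that $\gamma$ is continuous and that the convergence is uniform in $\mu$.

*Part (a).* By (10), for small $s>0$ the function $W=\tau^{-s}$ satisfies $\widetilde PW\le\beta W$ with $\beta<1$ at all sufficiently large depths. The remaining states form a small set on which $\widetilde PW$ is bounded.

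*Part (b).* Let $\gamma(\mu_*)<0$. By (10), there are $s,\beta,r\in(0,1)$ such that $\mathbb E\tau'^s\le\beta\tau^s$ on $O=\{|\mu-\mu_*|<r,\ \tau<r\}$.

We next control the movement of the mean. Let $\bar\mu$ be the point of its prior interval nearest to $\bar\theta$, so that $|\bar\mu-\mu|\le\tau\sqrt R$. Under a uniform prior, $|\mu'-\bar\mu|$ is dominated by a half-normal variable with scale $\tau'/\sqrt N$. Our prior changes expectations by at most a constant factor. Thus $\mathbb E|\mu'-\mu|^s\le C\tau^s$ on $O$, and
$$
W=|\mu-\mu_*|^s+\frac{C+1}{1-\beta}\,\tau^s\quad\text{satisfies}\quad\widetilde PW\le W-\tau^s\quad\text{on }O.
$$
Outside $O$ we have $W\ge r^s$. By the maximal inequality for nonnegative supermartingales, a chain started in $\{W\le r^s/2\}$ never leaves $O$ with probability at least $1/2$. On that event, $\sum_t(\tau^{(t)})^s<\infty$ almost surely.

By Lemma 1(iv), the probability that $\tau^{(t)}\to0$ is therefore bounded away from zero on each set of bounded depth. On the event $\tau^{(t)}\not\to0$, the chain visits one such set infinitely often. However, Lévy's zero–one law requires the conditional probability of convergence to tend to zero on that event. The event is therefore null. A stationary chain on $\tau>0$ cannot converge to zero, so no stationary distribution exists. ∎

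### A.3 One sweep at small scales

In Appendices A.3–A.5, we assume (4) and (5) and take $\varepsilon\le1/2$. Let $\varphi$ be the standard normal density. The density $p_i$ is proportional to $\varphi(z)e^{\ell_i(\tau z)-\ell_i(0)}$, and Jensen's inequality bounds the normalizer below by $e^{-B\tau^2/2}$. Hence
$$
p_i(z)\le C\varphi(z)e^{B|z|},\qquad|\log(p_i/\varphi)(z)|\le C\tau(1+z^2). \tag{11}
$$
Differentiating under the integral shows that $L_N'(0)=0$ and $|L_N''|\le C$, so $L_N\to L$ in $C^1[0,1]$. Integration by parts gives $\mathbb E_pR=1+\tau L_N'(\tau)=1+O(\tau^2)$.

An $\varepsilon$-accurate estimator satisfies $|\mathbb E_{q_i}f-\mathbb E_{p_i}f|\le(\varepsilon\,\mathbb E_{p_i}f^2)^{1/2}$ by Cauchy–Schwarz. It therefore satisfies (1) with a uniform constant, and
$$
\mathbb E_{q_i}e^{z^2/5}\le C,\qquad|d(\tau)|\le C(\sqrt\varepsilon+\tau^2),\qquad N\operatorname{Var}R=2+O(\sqrt\varepsilon+\tau). \tag{12}
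$$
As $\varepsilon$, $\tau$, $1/N$ and $b/N$ tend to zero,
$$
\mathbb E\log R=\log\mathbb ER-\frac{1+o(1)}N,\qquad2\,\mathbb EU_b=\log\Big(1-\frac bN\Big)-\frac{1+o(1)}N. \tag{13}
$$
Indeed, expand the logarithm to second order on $\{|R/\mathbb ER-1|\le1/2\}$. The remainder has mean $O(N^{-3/2})$. The complementary event contributes $O(e^{-cN})$ by a Chernoff bound and (9). The same argument applies to $U_b$.

Our main estimate concerns exponential test functions.

**Lemma 2.** *Let $R$ be an average of $N$ independent nonnegative variables with a uniformly bounded exponential moment, and draw $x'$ from (8). Consider any sequence along which $x\to\infty$, $J\to\infty$, $J/N\to0$ and $N\operatorname{Var}R\to2$. For a function $g$, which may vary along the sequence, put*
$$
h=N(1-\mathbb ER),\qquad b=V'(x),\qquad\lambda=g'(x).
$$
*Suppose that $h$, $b$, $\lambda$ and the Lipschitz constant of $g'$ on $[x-1,x+1]$ are $O(J)$. Then eventually $\Pr(|\xi|>1)\le e^{-cN}$, and*
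$$
\log\mathbb E\big[e^{g(x')-g(x)};\,|\xi|\le1\big]=\frac{\lambda(h-b+\lambda)}{2N}+o\Big(\frac{J^2}N\Big).
$$

*Proof.* Put $u=R-1$. Taylor expansion of the cumulant generating functions gives, uniformly for $j=O(J)$,
$$
\log\mathbb Ee^{ju}=\frac{j^2-jh}N+o\Big(\frac{J^2}N\Big). \tag{14}
$$
We claim that $\log\mathbb E[e^{f(u)};|u|\le r]$ has the same expansion for each fixed $r\in(0,1/2]$, provided that $|f(u)-ju|\le CJu^2$ on $|u|\le1/2$.

By Chernoff's bound and Cauchy–Schwarz, $\{|u|>r\}$ contributes at most $e^{-cN}$ to $\mathbb Ee^{O(J)|u|}$. This is negligible, because the right side of (14) is $o(N)$ and $J^2/N\ge1/N$. The choice of $r$ is therefore immaterial.

Fix $\zeta>0$. Since $\log\cosh t\ge\min(t^2,|t|)/3$, we have $CJu^2\le\log\cosh(\zeta Ju)$ for $|u|\le\zeta/(3C)$ and large $J$. On this event, $e^{f(u)}$ lies between $e^{ju}/\cosh(\zeta Ju)$ and $e^{ju}\cosh(\zeta Ju)$. The upper bound is an average of two exponentials covered by (14). For the lower bound, Cauchy–Schwarz gives
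$$
\mathbb E\Big[\frac{e^{ju}}{\cosh(\zeta Ju)}\Big]\ge\frac{(\mathbb Ee^{ju})^2}{\mathbb E[e^{ju}\cosh(\zeta Ju)]}.
$$
Both bounds agree with (14) up to $O(\zeta J^2/N)$. Letting $\zeta\to0$ proves the claim.

The condition $V''\le C_V(1+|V'|)$ makes $V'$ and $V''$ of order $O(J)$ on $[x-1,x+1]$. Fix $w$ with $|w-x|\le1/2$, and write $U_0=\frac12\log R_0$. The law (8) is that of $w+U_0$ reweighted by $e^{V(w)-V(w+U_0)}$, with weight zero at negative depths. By convexity, the weight is at most $R_0^{-V'(w)/2}$, whose second moment is $e^{O(J)}$. Thus $\{|R_0-1|>1/2\}$ has total weight at most $e^{-cN}$.

Apply the claim to $R_0$, for which $h=0$. We use $j=(g'(w)-V'(w))/2$ for the numerator and $j=-V'(w)/2$ for the normalizer. Uniformly in $w$, this gives
$$
\log\mathbb E\big[e^{g(x')-g(w)};\,|e^{2(x'-w)}-1|\le\tfrac12\;\big|\;w\big]=\frac{g'(w)^2-2g'(w)V'(w)}{4N}+o\Big(\frac{J^2}N\Big).
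$$
On $\{|R-1|\le r\}$ we have $|w-x|\le r$, so the leading term is $(\lambda^2-2\lambda b)/(4N)+O(rJ^2/N)$.

Finally, apply the claim to $R$ with $f=g(w)-g(x)$ and $j=-\lambda/2$. This adds $(\lambda^2+2\lambda h)/(4N)$. The retained events imply $|\xi|\le1$. The discarded events have probability at most $e^{-cN}$, and the integrand is $e^{O(J)}$ when $|\xi|\le1$. Letting $r\to0$ completes the proof. ∎

Since the sequence is arbitrary, the lemma also holds uniformly. For fixed implied constants, its error is below any prescribed multiple of $J^2/N$ once $x$ and $J$ are large and $J/N$ and $|N\operatorname{Var}R-2|$ are small.

### A.4 Sweeps away from zero

Fix $0<\eta<\min(1,\Delta)$. Take $x_1\ge1$ so large that $e^{-x_1}<\min(\eta,\tau_0/2)$ and $L(e^{-x_1})<\eta/8$. Let $H=\{x\le x_1\}$.

**Lemma 3.** *There are an interval $G\subset H\cap\{|\tau-\tau_0|\le\eta\}$, integers $m\le n$, and $c>0$ such that the following hold for all sufficiently small $\varepsilon$, all large $N$ and every $\varepsilon$-accurate estimator.*

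*(i) From every state in $H$, $\Pr(x^{(m)}\notin G)\le e^{-cN}$.*

*(ii) From every state in $G$, $\Pr(x^{(m)}\ge x_1+1)\ge e^{-(\Delta+\eta/4)N}$.*

*(iii) Let $A$ be the event that $t_G>n$ or that the chain leaves $H$ before $t_G$. From every state in $G$, $\Pr(A)\le e^{-(\Delta-\eta/4)N}$.*

*Proof.* We first treat the exact chain. Define $M(\tau)^2=\tau^2(1+\tau L'(\tau))$, the limit of $N^{-1}\sum_i\mathbb E[\theta_i^2\mid y_i,\tau]$. Each conditional posterior is an exponential family in $-1/(2\tau^2)$ with statistic $\theta_i^2$, so $M$ is nondecreasing. It is continuous, exceeds $\tau$ on $(0,\tau_0)$, and is less than $\tau$ on $(\tau_0,1]$. Its iterates therefore converge to $\tau_0$, uniformly on sets of bounded depth.

On such sets, a Chernoff bound for $R$ and Laplace's method for (8) show that $|\tau'-M(\tau)|$ exceeds any fixed tolerance with exponentially small probability. Thus, for each interval $G$ around $\tau_0$, there are $m$ and $c$ with
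$$
P^m(x,G^c)\le e^{-cN}\qquad\text{for all }x\le x_1+2 .
$$

Let $I=\{x_1+1\le x\le x_1+2\}$. Since $L_N\to L$ uniformly,
$$
\Pi(G)\to1,\qquad\Pi(I)\ge e^{-(\Delta+o(1))N},\qquad\Pi(H^c)\le e^{-(\Delta-\eta/8)N}.
$$
Start the exact chain from $\Pi(\cdot\mid G)$. It is the marginal of a two-block Gibbs sampler and hence reversible, so $\Pr(x^{(m)}\in I)\ge\Pi(I)/2$. For $n$ a sufficiently large multiple of $m$, stationarity and the Markov property give
$$
\Pr(A)\le2n\,\Pi(H^c)+e^{-cNn/m}\le(2n+1)e^{-(\Delta-\eta/8)N}.
$$
Each bound consequently holds from at least one initial state in $G$.

We transfer these bounds by Hölder's inequality. If two path laws satisfy $\mathbb E_{Q'}(dQ/dQ')^r\le e^N$, then
$$
Q(E)\le e^{N/r}Q'(E)^{1-1/r}.
$$
First choose $r$ large. Next choose $G$ so short that the ratio of the conditional densities of $\theta_i$ at any two scales in $G$ has $r$th moment at most $e$. This is possible by (11), since the absolute log ratio is at most $C(1+\theta_i^2)$ times the length of $G$. The inequality then applies to exact paths started at any two points of $G$.

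Now choose $m$ and $n$ as above, and take $\varepsilon\le1/r$ with $(1+\varepsilon)^n\le e$. The inequality also applies, in both directions, to exact and learned paths with a common start. Two applications change the exponential rates by $O(1/r)$, proving (ii) and (iii). For (i), Cauchy–Schwarz bounds the probability by $(1+\varepsilon)^{Nm/2}e^{-cN/2}$, which suffices for small $\varepsilon$. ∎

### A.5 Proof of Proposition 2

Since $V^*$ is nondecreasing, we may assume $\eta<\min(1,\Delta)$. We choose constants in this order: a small $\zeta\in(0,1)$; large $J_0$ and $x_1$; the objects in Lemma 3; a small $\varepsilon$; and a large $N_0$. By (12), Lemma 2 then applies to each test function below.

At depths beyond $x_1$, we multiply $R$ by a constant close to one so that
$$
h=N\delta-KNe^{-2x}\quad\text{in part (a)},\qquad h=N\delta+KNe^{-2x}\quad\text{in part (b)}.
$$
By Lemma 1(i), this makes $x'$ stochastically smaller in (a) and larger in (b). Each drift inequality below uses a monotone test function to assert that $x'$ is large in (a) or small in (b). It therefore also holds for the original chain.

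**Part (a) with $a<\infty$.** The function $V^*$ is finite below $a$, so the hypothesis forces $N\delta\ge(1+\eta/2)a$ for large $N$. Lemma 1(iii) and (13) give
$$
2\,\mathbb E\xi\ge\log\frac{1-a/N}{1-h/N}-\frac{o(1)}N\ge\frac{h-a-o(1)}N\ge\frac{\eta a}{4N}
$$
at all sufficiently large depths. The argument for Proposition 1(b), with $\mu$ fixed, shows that $\tau^{(t)}\to0$.

**Part (a) with $a=\infty$.** Put $k=(1-\eta)N\delta$. Since $V^*$ is finite everywhere, the hypothesis forces $k\to\infty$ as $N\to\infty$. Choose $X$ with $V'(X)=k$. Then $V^*(k)=kX-V(X)$, which implies $X\ge\Delta/\delta$. Put $x_2=\frac12\log\{4K/(\eta\delta)\}$. For small $\varepsilon$, we have $x_1+1<x_2<X-1$.

*Reaching small scales.* Take $g'(x)=N\delta+(K+1)Ne^{-2x}$ and $J=N\delta+Ne^{-2x}$. On $(x_1,x_2+1)$ we have $b\le N\delta$, so $\lambda\ge J$ and $h-b+\lambda\ge J$. By Lemma 2, $\exp g(x^{(t)}\wedge(x_2+2))$ is a bounded submartingale until the chain exits this interval. The exit time is finite by Lemma 1(iv), and $g(x_1+1)-g(x_1)\ge\log2$. Optional stopping shows that, from any $x\ge x_1+1$, the chain reaches $[x_2+1,\infty)$ before $H$ with probability at least
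$$
e^{g(x_1)-g(x_2+2)}\ge\exp\{-N\delta(x_2+2)-(K+1)Ne^{-2x_1}\}\ge e^{-\eta N/4}. \tag{15}
$$

*Remaining at small scales.* Now take $J=N\delta$, $k'=(1-\eta/2)N\delta$ and $g'=-(k'-V')^+$. This $g$ is nonincreasing and $J$-Lipschitz. To control long jumps, we first show that
$$
\mathbb E_xe^{-2Jx'}\le e^{CJ}e^{-2J(x\wedge X)}\qquad(x\ge x_2). \tag{16}
$$
Replace $w$ by $w\wedge X$ and apply the first comparison in Lemma 1(ii) with slope $k$. The conditioning event contains $\{U_k\le0\}$ and has probability at least $1/2$. The left side of (16) is therefore at most
$$
2e^{-2J(x\wedge X)}\,\mathbb E(1+R^J)\,\mathbb E(\chi^2_{N-k}/N)^{-J}.
$$
Both expectations are $e^{O(J)}$ because $J/N$ is small. This proves (16).

For $x_2\le x\le X$, we have $\lambda\le-\eta J/2$ and $h-b+\lambda=h-k'\ge\eta J/4$. Lemma 2 bounds $\mathbb E[e^{g(x')-g(x)};|\xi|\le1]$ by $1-1/N$. By (16) and Cauchy–Schwarz, $\{|\xi|>1\}$ adds at most $e^{-cN}$. Hence $\widetilde Pe^g\le e^g$ on $[x_2,X]$. For $x>X$, combine (16) with $e^{g(x')}\le e^{g(X)}(1+e^{-2J(x'-X)})$. In both cases,
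$$
\widetilde Pe^g(x)\le e^{g(x)}+e^{g(X)+CJ}\qquad(x\ge x_2).
$$
From $x\ge x_2+1$, optional stopping bounds the probability of falling below $x_2$ within $T$ sweeps by
$$
e^{g(x_2+1)-g(x_2)}+Te^{g(X)-g(x_2)+CJ}.
$$
The first term is at most $e^{-\eta J/2}$. For the second, $g(x_2)-g(X)\ge V^*(k)+V(0)-Jx_2$, and $J(x_2+C)/N=O(\delta\log(1/\delta))$. The sum is therefore at most $1/2$ for $T=\lceil e^{(\Delta+3\eta/4)N}\rceil$.

*Stationary mass.* Combine this bound with (15) and Lemma 3(i)–(ii). From every state in $H$, the chain avoids $H$ at all times $2m,\dots,2m+T$ with probability at least $\frac14e^{-(\Delta+\eta/2)N}$. Kac's inequality for $\widetilde P^{2m}$ gives $\widetilde\Pi(H)\le8m\,e^{-\eta N/4}$. Since $\{\tau\ge\eta\}\subset H$, part (a) follows.

**Part (b).** Increasing $\delta$ if necessary, we may assume $N\delta\ge\min(a,1)/2$. This preserves the hypotheses for large $N$. Put $k=(1+\eta)N\delta$, and note that $k\le a$ because $V^*(k)<\infty$. Let $X$ be the smallest $x\ge x_1$ with
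$$
V'(x-1)\ge(1+\eta/2)N\delta+KNe^{-2x},
$$
and let $b_1$ be the right side at $x=X$.

*Size of $X$.* We claim that $X\le C/\delta$ and that $X=o(N)$ uniformly in $\delta$, where $C$ depends only on the model, $K$ and $\eta$. Both statements are clear if $X\le\max\{x_1,\frac12\log(4K/(\eta\delta))\}$. Otherwise, $V'(X-1)\le k_2:=(1+3\eta/4)N\delta$. Convexity then gives $(k-k_2)(X-1)\le V^*(k)+V(0)$, so $X\le C/\delta$. This is $o(N)$ along sequences with $N\delta\to\infty$. If $N\delta$ stays bounded, then $k_2$ stays in a compact subset of $(0,a)$, and $X$ stays bounded.

*Drift beyond $X$.* Let $x>X$. Replace $w$ by $w\vee(x-\frac12)$, which changes its mean by $O(e^{-cN})$. Apply the second comparison in Lemma 1(ii) at level $X-1$ with slope $b_1$. The conditioning event has probability at least $1-e^{-cN}$. Since $b_1-h\ge\eta N\delta/2$, equation (13) gives
$$
2\,\mathbb E\xi\le\log\frac{1-b_1/N}{1-h/N}+\frac{o(1)}N\le-\frac{b_1-h-o(1)}N\le-\frac cN. \tag{17}
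$$

*Drift between $x_1$ and $X$.* Take $J=N\delta+Ne^{-2x}+J_0$, $g(X)=0$ and
$$
g'(x)=-(k-V'(x))^+-\zeta N\delta-(K+1)Ne^{-2x}-J_0 .
$$
If $X>x_1$, then $V'(X-1)=b_1$. The growth condition on $V$ therefore gives $-b_0\le b\le C(1+b_1)=O(J)$ on $(x_1,X]$. On this interval, $\lambda\le-\zeta J$ and $h-b+\lambda\le-\eta J$.

Let $F=e^g$ on $[x_1-1,X]$, extended as a constant on either side. Then $F\ge1$. For large $J_0$, Lemma 2 gives $\widetilde PF\ge F+1/N$ on $(x_1,X]$. Beyond $X$, we have $\widetilde PF\ge1=F$. Moreover, by the bounds on $X$,
$$
\log F(0)\le V^*(k)+V(0)+\zeta N\delta X+CNe^{-2x_1}+J_0X\le(\Delta-3\eta/4)N .
$$

*Return times.* With $C_1$ from (9), set $W=x+(C_1+1)N\{F(0)-F(x)\}\ge0$. The preceding bounds and (17) give $\widetilde PW\le W-c/N$ outside $H$. The mean time to reach $H$ is therefore at most $NW(x)/c$.

After each arrival in $H$, run $m$ further sweeps. By Lemma 3(i), this reaches $G$ with probability at least $1/2$. By (9), it leaves the chain at mean depth at most $x_1+C_1m$. Repeating these attempts gives
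$$
\mathbb E_xt_G\le Ce^{(\Delta-2\eta/3)N}(1+x)\qquad\text{for all }x .
$$
A unique stationary distribution therefore exists.

*Stationary mass.* An excursion from $G$ can visit $H^c$ only on the event $A$, which is determined by the first $n$ sweeps. By (7) and the Markov property,
$$
\widetilde\Pi(H^c)\le\sup_{x\in G}\mathbb E_x[t_G;A]\le Ce^{(\Delta-2\eta/3)N}\sup_{x\in G}\mathbb E_x[1+x^{(n)};A].
$$
All moments of $x^{(n)}$ are bounded by (9). Hölder's inequality and Lemma 3(iii) bound the last supremum by $Ce^{-(\Delta-\eta/3)N}$. Thus $\widetilde\Pi(H^c)\le Ce^{-\eta N/3}$. Finally, stationarity and Lemma 3(i) give $\widetilde\Pi(G^c)\le\widetilde\Pi(H^c)+e^{-cN}$. ∎

### A.6 Proof of Proposition 3

Put $\omega=\tau^2/(\tau^2+\sigma^2)$. The exact conditional of $\theta_i$ is $\mathcal N(\omega y_i,\omega\sigma^2)$.

*Part (a).* The $\delta$-deficient estimator has $\mathbb ER=(1-\omega)(\omega\nu+1-\delta)\le\rho$. By Lemma 1(iii),
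$$
\mathbb E\tau'^2\le\tau^2\,N\,\mathbb ER\;\mathbb E[1/\chi^2_{N-a}]\le\frac{\rho N}{N-a-2}\,\tau^2 .
$$
Iteration gives the bound. Next, $\rho<1$ is equivalent to $\nu-1+\delta<\nu\omega+\delta/\omega$ for all $\omega\in(0,1]$. This always holds if $\nu<\delta$. Otherwise, the right side has minimum $2\sqrt{\nu\delta}$, and the condition becomes $\sqrt\nu<1+\sqrt\delta$.

*Part (b).* Almost surely, $N^{-1}\sum_i\mathbb E_{p_i}z^4\le C$ for all $\tau$ and all large $N$, with $C$ depending only on $\sigma$. The squared Hellinger distance is at most the KL divergence. Thus, for $f\ge0$,
$$
\mathbb E_{p_i}f-\mathbb E_{q_i}f\le2\int f\sqrt{p_i}\,(\sqrt{p_i}-\sqrt{q_i})\le2(\kappa\,\mathbb E_{p_i}f^2)^{1/2}.
$$
Take $f=1-e^{-sz^2}$ with $s=\sqrt\kappa$, so that $sz^2-s^2z^4/2\le f\le sz^2$. Since $\log\mathbb E_{q_i}e^{-sz^2}\le-\mathbb E_{q_i}f$, summing over groups gives
$$
\log\mathbb E_qe^{-sNR}\le-sN\,\mathbb E_pR+CN\kappa .
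$$
Also, $\mathbb E_pR\ge\sigma^2/(1+\sigma^2)$. Markov's inequality therefore gives $R\ge(1-C\sqrt\kappa)\,\mathbb E_pR$, except with probability $e^{-N\kappa}$.

The quantity $\tau^2\,\mathbb E_pR=\sigma^2(\omega^2\nu+\omega)$ increases with $\tau$, and
$$
\mathbb E_pR\longrightarrow1+\frac{\tau^2(\tau_0^2-\tau^2)}{(\tau^2+\sigma^2)^2}.
$$
At $\tau=\tau_0/2$, the limit is at least $1+3c_\sigma\tau_0^4$ for some $c_\sigma\in(0,1)$. If $C_\sigma$ is large enough, it follows that $\tau^2R\ge(1+c_\sigma\tau_0^4)\tau_0^2/4$ for every $\tau\ge\tau_0/2$, outside the exceptional event. Hence $w\le w_0$ for a fixed $w_0\in(0,\log(2/\tau_0))$. Lemma 1(i) and Laplace's method for (8) at $w_0$ show that $x'>\log(2/\tau_0)$ has exponentially small probability. ∎

### A.7 Proof of Proposition 4

*Part (a).* For $u\in\mathbb R$ and $v>0$, we have $\mathbb E|u+vz^0|^{-1/4}\le C\min(|u|^{-1/4},v^{-1/4})$. One of $\alpha$ and $\sqrt{1-\alpha^2}$ is at least $1/\sqrt2$, so the bridged estimator satisfies (1). As $\tau\to0$, it converges to $\mathcal N(0,1)$ in total variation, uniformly in $\mu$. If $a<\infty$, its exponent is $\frac12\{\psi(N/2)-\psi((N-a)/2)\}>0$. Proposition 1 gives the conclusion for both finite and infinite $a$.

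*Part (b).* Since $\tau_*^2=\sqrt\varepsilon$, equation (12) gives $|d(\tau)|\le K\tau^2$ for $\tau\ge\tau_*$, with $K$ independent of $\varepsilon$. Below the floor, (6) gives $d(\tau)=\alpha^2d(\tau_*)$, so the same bound holds.

It remains to check accuracy below the floor. Call two families of densities $p$ and $q$ *close* if, for every real $r$, $\mathbb E_p(q/p)^r\le1+o(1)$ uniformly as $\varepsilon\to0$. This relation is symmetric, by the substitution $r\mapsto1-r$. It is transitive because
$$
\mathbb E_p(q/p)^r\le\big\{\mathbb E_f(q/f)^{2r}\;\mathbb E_p(f/p)^{2r-1}\big\}^{1/2}.
$$
By Jensen's inequality, it is also preserved when the same Markov kernel is applied to both densities.

By (11), $p_i(\cdot\mid\tau)$ is close to $\varphi$ for $\tau\le\tau_*$. Hence so is $q_i(\cdot\mid\tau_*)$. The kernel in (6) preserves $\varphi$, so the bridged estimator is close to $\varphi$ and therefore to $p_i(\cdot\mid\tau)$. Since $\mathbb E_p(q/p)^r$ is convex in $r$, the bridged estimator is $\varepsilon'$-accurate for any prescribed $\varepsilon'>0$ once $\varepsilon$ is small enough. Taking $\eta<\Delta$ without loss of generality, Proposition 2(b) applies with $\delta=0$. ∎
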